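\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{\sffamily On compositions of scaled conically nonexpansive operators:\\
a proof by moving the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Giselsson and Moursi, and independently Bartz, Dao and Phan, determined an
explicit constant for the composition of two scaled conically nonexpansive
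operators. We give a simpler proof of their theorem. Completing one square
characterizes conical nonexpansiveness in terms of distances to an auxiliary
point. This characterization is transitive, and its parameter adds under
composition. The estimate that merges the two residuals in the earlier
algebraic proofs is no longer needed, and the same argument treats any
finite number of operators without induction.
\end{abstract}

\section{Introduction}

Throughout,
\[
\boxed{\text{$X$ denotes a real Hilbert space,}}
\]
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and
$\norm{\cdot}$. An operator $N\colon X\to X$ is \emph{nonexpansive} when it
is $1$-Lipschitz continuous. Following \cite{GM}, we say that
$R\colon X\to X$ admits an \emph{$(\alpha,\beta)$-I-N decomposition} when
$R=\alpha\Id+\beta N$ with $N$ nonexpansive. For $\theta>0$, an operator
admitting a $(1-\theta,\theta)$-I-N decomposition is
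\emph{$\theta$-conically nonexpansive}; if $\theta<1$, it is also called
\emph{$\theta$-averaged}.

Our subject is the main result of Giselsson and Moursi
\cite[Theorem~3.4]{GM}, stated in full as Theorem~\ref{t:main} below. Apart
from scalar factors and a boundary case, it says that if $R_i$ is
$\theta_i$-conically nonexpansive and $\theta_1\theta_2<1$, then $R_2R_1$ is
$\theta$-conically nonexpansive with
\begin{equation}\label{e:OY}
\theta=\frac{\theta_1+\theta_2-2\theta_1\theta_2}{1-\theta_1\theta_2}.
\end{equation}
For averaged operators this is due to Ogura and Yamada
\cite[Theorem~3(b)]{OY}; see also \cite[Proposition~2.4]{CY} and the
geometric proof in \cite[Corollary~1]{HRY}. The conic case was obtained
independently by Bartz, Dao and Phan
\cite[Proposition~2.5 and Corollary~2.6]{BDP}, and Cegielski gave another
proof in \cite[Theorem~3.6]{Ceg23}. The constant \eqref{e:OY} is optimal
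when $\dim X\ge2$ \cite{HRY,Ceg23}.

The simplest earlier proof known to us is that of \cite{BDP}, which extends
the argument of \cite{CY}. It first shows that $T$ is $\theta$-conically
nonexpansive exactly when all pairs $(u,v)=(x-y,Tx-Ty)$ satisfy
\begin{equation}\label{e:classical}
\norm{v}^2+\tfrac{1-\theta}{\theta}\norm{u-v}^2\le\norm{u}^2 .
\end{equation}
Adding two such inequalities leaves two different residuals, which are then
merged by means of
\begin{equation}\label{e:merge}
a\norm{s}^2+b\norm{t}^2\ge\tfrac{ab}{a+b}\norm{s+t}^2
\qquad(a+b>0).
\end{equation}
One weight may be negative, so $a+b>0$ has to be deduced from
$\theta_1\theta_2<1$, and $ab/(a+b)$ has to be matched with \eqref{e:OY}.
In \cite{GM} the merging is done by Lemma~2.7. In \cite{Ceg23} it is done by
choosing the constant so that a quadratic form in the two residuals becomes a
perfect square.

We remove this step. In place of \eqref{e:classical} we measure distances
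from an auxiliary point $z$:
\[
\norm{v-z}^2\le\norm{u-z}^2+\tfrac{\theta}{1-\theta}\norm{z}^2 .
\]
The quantifier is ``for every $z$'' when $\theta<1$ and ``for some $z$'' when
$\theta>1$. Like \eqref{e:classical}, this characterization takes one
expansion to prove. Its error term, however, involves neither $u$ nor $v$.
Consecutive inequalities therefore chain, and the result is already the
inequality for the composition.

The theorem and its constant are not new, and neither is the observation that
\eqref{e:OY} makes $\theta/(1-\theta)$ additive; see
\cite[Theorem~2.2.37]{Ceg12} and \cite[(2.7)]{CY}. Writing a squared norm as
an extremum of affine functions is the classical Legendre transform, and
inequalities with a free third point are familiar from the rectangularity of
cocoercive operators \cite[Chapter~25]{BC}. Our contribution is the
two-quantifier form of Lemma~\ref{l:key} and its use for compositions, which
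we have not seen elsewhere.

\subsection*{Organization and notation}
Section~\ref{s:aux} contains the one lemma that we need, and
Section~\ref{s:comp} the proof of the theorem. Section~\ref{s:app} treats $m$
operators. No proof relies on an outside result. We write $\Id$ for the
identity on $X$, and we cite \cite{GM} and \cite{BDP} by the numbering of the
versions listed in the references.

\section{Auxiliary results}\label{s:aux}

Let $\theta>0$ and $T\colon X\to X$. By definition, $T$ is $\theta$-conically
nonexpansive if and only if $(T-(1-\theta)\Id)/\theta$ is nonexpansive, that
is, if and only if every pair $(u,v)=(x-y,Tx-Ty)$ satisfies
\begin{equation}\label{e:ball}
\norm{v-(1-\theta)u}\le\theta\norm{u}.
\end{equation}

\begin{lemma}\label{l:key}
Let $\theta>0$ with $\theta\ne1$, set $\tau=\theta/(1-\theta)$, and let
$(u,v)\in X\times X$. Consider the inequality
\begin{equation}\label{e:key}
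\norm{v-z}^2\le\norm{u-z}^2+\tau\norm{z}^2 .
\end{equation}
\begin{enumerate}[\rm(i)]
\item If $\theta<1$, then \eqref{e:ball} holds if and only if \eqref{e:key}
holds for every $z\in X$.
\item If $\theta>1$, then \eqref{e:ball} holds if and only if \eqref{e:key}
holds for some $z\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=u-\theta d$, so that \eqref{e:ball} reads $\norm{u-d}\le\norm{u}$.
Expanding and using $\tau(1-\theta)=\theta$ gives
\begin{align*}
\norm{u-z}^2-\norm{v-z}^2+\tau\norm{z}^2
&=2\theta\scal{u-z}{d}-\theta^2\norm{d}^2+\tau\norm{z}^2\\
&=\theta\big(\norm{u}^2-\norm{u-d}^2\big)+\tau\norm{z-(1-\theta)d}^2 .
\end{align*}
Thus $\theta(\norm{u}^2-\norm{u-d}^2)$ is the minimum over $z$ of the
left-hand side when $\theta<1$ (as $\tau>0$), and its maximum when $\theta>1$
(as $\tau<0$).
\end{proof}

\section{Compositions}\label{s:comp}

\begin{theorem}[{\cite[Theorem~3.4]{GM}}]\label{t:main}
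For $i\in\{1,2\}$, let $R_i\colon X\to X$ admit an $(\alpha_i,\beta_i)$-I-N
decomposition, where $\alpha_i\in\RR$, $\beta_i>0$ and $\alpha_i+\beta_i>0$.
Put $\theta_i=\beta_i/(\alpha_i+\beta_i)$, and assume that
$\theta_1\theta_2<1$ or $\max\{\theta_1,\theta_2\}=1$. Define
\[
\kappa=(\alpha_1+\beta_1)(\alpha_2+\beta_2),
\qquad
\theta=
\begin{cases}
\dfrac{\beta_1\alpha_2+\beta_2\alpha_1}
{\alpha_1\alpha_2+\alpha_1\beta_2+\alpha_2\beta_1},
&\theta_1\theta_2<1;\\[2ex]
1,&\max\{\theta_1,\theta_2\}=1.
\end{cases}
\]
Then $\theta>0$, and $R_2R_1=\kappa(1-\theta)\Id+\kappa\theta N$ for some
nonexpansive $N\colon X\to X$.
\end{theorem}

The denominator in the first branch is
$D=\kappa-\beta_1\beta_2=\kappa(1-\theta_1\theta_2)>0$. When both branches
apply, one $\alpha_i$ vanishes and both give $\theta=1$.

\begin{proof}
Fix $(x,y)\in X\times X$ and set
\[
u_0=x-y,\qquad
u_1=\frac{R_1x-R_1y}{\alpha_1+\beta_1},\qquad
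u_2=\frac{R_2R_1x-R_2R_1y}{\kappa}.
\]
The decompositions of $R_1$ at $(x,y)$ and of $R_2$ at $(R_1x,R_1y)$ give
\begin{equation}\label{e:hyp}
\norm{u_i-(1-\theta_i)u_{i-1}}\le\theta_i\norm{u_{i-1}},\qquad i\in\{1,2\}.
\end{equation}
We must show that $\theta>0$ and that $(u,v)=(u_0,u_2)$ satisfies
\eqref{e:ball}.

\textsc{Case I:} $\max\{\theta_1,\theta_2\}=1$. Here $\theta=1$, and
\eqref{e:hyp} and the triangle inequality yield
$\norm{u_2}\le\norm{u_1}\le\norm{u_0}$.

\textsc{Case II:} $\max\{\theta_1,\theta_2\}\ne1$. Since
$\theta_1\theta_2<1$, neither $\theta_i$ equals $1$ and at most one exceeds
$1$. Set $\tau_i=\theta_i/(1-\theta_i)=\beta_i/\alpha_i$. The definition of
$\theta$ gives
\begin{equation}\label{e:add}
1-\theta=\frac{\alpha_1\alpha_2}{D},
\qquad
\frac{\theta}{1-\theta}=\tau_1+\tau_2 .
\end{equation}
Apply Lemma~\ref{l:key} to \eqref{e:hyp} and consider the chain
\begin{equation}\label{e:chain}
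\norm{u_2-z}^2\le\norm{u_1-z}^2+\tau_2\norm{z}^2
\le\norm{u_0-z}^2+(\tau_1+\tau_2)\norm{z}^2 .
\end{equation}
If both $\theta_i<1$, then both $\alpha_i>0$, so $0<\theta<1$; and
\eqref{e:chain} holds for every $z$. If one $\theta_i>1$, then
$\alpha_1\alpha_2<0$, so $\theta>1$; and \eqref{e:chain} holds for some $z$,
because one link holds for some $z$ and the other for every $z$. In either
case Lemma~\ref{l:key} and \eqref{e:add} give \eqref{e:ball} for $(u_0,u_2)$.
\end{proof}

\begin{remark}[the role of the assumption]
The proof shows what $\theta_1\theta_2<1$ is for. First, at most one factor
can be allowed to choose $z$. Second, the map $\theta\mapsto\theta/(1-\theta)$
sends $\left]1,+\infty\right[$ onto $\left]-\infty,-1\right[$, so when one
factor does choose $z$ we need $\tau_1+\tau_2<-1$. This is exactly
$\theta_1\theta_2<1$, because
\[
1+\tau_1+\tau_2=\frac{1-\theta_1\theta_2}{(1-\theta_1)(1-\theta_2)}.
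\]
For counterexamples when the assumption fails, see
\cite[Examples~4.4 and~4.6]{GM} and \cite[Theorem~3.6(iv)]{Ceg23}.
\end{remark}

\section{Application to finitely many operators}\label{s:app}

The chain \eqref{e:chain} may have any length, and the link that chooses $z$
may stand anywhere in it. This gives the next result, with scalar factors of
either sign. Its proof in \cite{GM} is an induction in which the assumption
must be re-established for partial compositions; compare also
\cite[Theorem~2.7]{BDP}.

\begin{theorem}[{\cite[Theorem~4.7]{GM}}]\label{t:m}
Let $m\ge2$, let $I=\{1,\dots,m\}$, and let $r\in I$. For $i\in I$, let
$\delta_i\in\RR\smallsetminus\{0\}$, let $\theta_i>0$, and let
$R_i\colon X\to X$ be such that $R_i/\delta_i$ is $\theta_i$-conically
nonexpansive. Assume that $\theta_i<1$ for $i\ne r$ and that
\[
\theta_r\,\frac{\sigma}{1+\sigma}<1,
\qquad\text{where}\quad
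\sigma=\sum_{i\ne r}\frac{\theta_i}{1-\theta_i}.
\]
If $\theta_r=1$, put $\theta=1$. Otherwise put $\theta=\tau/(1+\tau)$, where
$\tau=\sum_{i\in I}\theta_i/(1-\theta_i)$. Then $\theta>0$, and
$R_m\cdots R_1/(\delta_1\cdots\delta_m)$ is $\theta$-conically nonexpansive.
\end{theorem}

\begin{proof}
Fix $(x,y)\in X\times X$, and set $u_0=x-y$ and
$u_i=(R_i\cdots R_1x-R_i\cdots R_1y)/(\delta_1\cdots\delta_i)$. Then the
inequality in \eqref{e:hyp} holds for every $i\in I$. If $\theta_r=1$, the
triangle inequality gives $\norm{u_m}\le\dots\le\norm{u_0}$, as required.

Suppose that $\theta_r\ne1$. The numerator of
\[
1+\tau=\frac{1+\sigma-\theta_r\sigma}{1-\theta_r}
\]
is positive by assumption, so $\theta$ is well defined and
$\theta/(1-\theta)=\tau$. If $\theta_r<1$, then $\tau>0$ and $0<\theta<1$.
If $\theta_r>1$, then $\tau<-1$ and $\theta>1$. By Lemma~\ref{l:key}, the $m$
inequalities
\[
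\norm{u_i-z}^2\le\norm{u_{i-1}-z}^2+\tfrac{\theta_i}{1-\theta_i}\norm{z}^2,
\qquad i\in I,
\]
hold simultaneously for every $z$ in the first case, and for some $z$ in the
second. Their sum is $\norm{u_m-z}^2\le\norm{u_0-z}^2+\tau\norm{z}^2$, and
Lemma~\ref{l:key} gives \eqref{e:ball} for $(u_0,u_m)$.
\end{proof}

\end{document}
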